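# Separation, Dimension, and the Breakdown Point of Trimmed ML Estimators of Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the replacement breakdown point of the means returned by the maximum trimmed likelihood estimator MTLE for $g$-component normal mixtures with full, HDBT-constrained covariance matrices. The separation property of Gallegos and Ritter is replaced by a weaker condition on mean log-likelihoods, which is also necessary up to an additive term of at most $\ln 2$. We apply it to large samples from a $g$-component normal mixture that satisfies the constraints. If the trimming rate is small enough, the largest breakdown value possible at this rate is attained, however much the components overlap. If a fixed mixture is supplemented with independent normal noise variables up to dimension $d\to\infty$, the asymptotic breakdown value is equivalent to an explicit multiple of $1/d$. For homoscedastic populations, and as long as the rates of trimming and contamination add up to less than the smallest mixing rate, we determine the critical distance between the means up to a factor independent of $d$. It grows exponentially with $d$.

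*AMS subject classification.* Primary 62F35; Secondary 62H12, 62H30.

*Keywords and phrases.* Normal mixtures, HDBT constraints, trimming, MTLE, breakdown point, overlapping components, high dimension.

## 1 Introduction

*1.1 History, background, and outline.* A few remote observations suffice to capture a component of a normal mixture fitted by maximum likelihood, see Hennig (2004). One remedy is to maximize the likelihood of the best $r$ among the $n$ observations, Neykov et al. (2007). Gallegos and Ritter (2009a), henceforth GR, combine this idea with the affine invariant Hathaway-Dennis-Beale-Thompson (HDBT) constraints
$$V_j\succeq cV_l\quad\text{for all } j,l \tag{1.1}$$
on the covariance matrices. The means of the resulting MTLE never withstand more than $n-r$ replacements, and on some data sets two replacements destroy them.

The main result on the means, Theorem 4.4 of GR, bounds the breakdown point from below on data sets with a certain *separation property*. For sufficiently large clusters it yields the maximal value $(n-r+1)/n$. Results of the same type for clustering criteria are due to Gallegos and Ritter (2005, 2009b) and Ruwet et al. (2013); see also the monograph by Ritter (2014). The separation property demands empty space between the convex hulls of the clusters. For this reason it fails for all large samples from any normal mixture, see Remark 3.4.

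A second line of work compares optimal fits with $g$ and with fewer components. Hennig (2004), Theorem 4.11, and Coretto and Hennig (2017) do so for mixtures with an improper noise component, under constraints that are not affine invariant. Brécheteau et al. (2021) obtain in this way a positive asymptotic addition breakdown point for trimmed Bregman clustering, where no scale is estimated. They also exhibit the loss of robustness that occurs when a small cluster can be trimmed entirely; cf. García-Escudero and Gordaliza (1999). We take the idea of the comparison from these authors. That concentrated outliers are especially harmful to affine equivariant methods in high dimension is known from the one-sample problem, Rocke and Woodruff (1996).

Our aim is to determine how the breakdown point of the MTLE depends on separation, dimension, and $c$. We know of no earlier matching upper and lower bounds of this kind. They are governed by the function
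$$\gamma_c(t)=\ln\frac1{1-t}+t\ln\frac1c,\qquad 0\le t<1. \tag{1.2}$$
Theorem 2.3 gives a sufficient and a necessary condition for robustness on an arbitrary data set in general position. The two differ by at most $\ln2$ per retained observation. For full covariance matrices, the only model treated here, it contains Theorem 4.4 of GR, see Proposition 2.4.

We then consider samples of size $n\to\infty$ from a normal mixture with $g$ distinct components satisfying (1.1). Let $\alpha$ be the trimming rate and $p_*$ the smallest mixing rate. Limits in $d$ are taken after the limit in $n$.

- For all sufficiently small $\alpha$, the breakdown point is eventually $(n-r+1)/n$. No separation is needed (Theorem 3.3).
- If a fixed mixture is extended to dimension $d\to\infty$ by independent standard normal variables then, for any fixed $\alpha$, the asymptotic breakdown value is equivalent to
$$\frac{2(1-\alpha)\kappa}{(1-\ln c)\,d}.$$
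Here $\kappa$ is the Kullback-Leibler distance of the mixture from the model with $g-1$ components (Theorem 3.7).
- For homoscedastic populations and a contamination rate $\varepsilon\le\alpha$ with $\alpha+\varepsilon<p_*$, Theorem 4.3 determines the critical value of the least Mahalanobis distance $\Delta$ between the means, up to a factor free of $d$. If $\alpha<p_*$ and the mixing rates are fixed and $d,\Delta\to\infty$, the asymptotic breakdown value is equivalent to
$$\min\Big\{\alpha,\ p_*-\alpha,\ (1-\alpha)\,\gamma_c^{-1}\Big(\frac{2\ln\Delta}{d}\Big)\Big\},$$
see Corollary 4.4.

Four auxiliary lemmas are deferred to the Appendix.

*1.2 General notation.* We fix $g\ge2$ and $0<c\le1$. The symbol $\mathrm N_{m,V}$ stands for a normal distribution and for its density, $f_P$ for the density of $P$, and $\mathrm{KL}$ for the Kullback-Leibler divergence. We put $H(t)=-t\ln t-(1-t)\ln(1-t)\le\ln2$.

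A tuple of positive-definite matrices is *feasible* if it satisfies (1.1). The set $\Theta_h$ consists of all parameters $\theta=(u_j,m_j,V_j)_{j\le h}$ with a probability vector $(u_j)$ and feasible $(V_j)$, and $f_\theta=\sum_ju_j\mathrm N_{m_j,V_j}$. By repeating components we regard $\Theta_{h-1}$ as a part of $\Theta_h$. A matrix $V_0$ is *compatible* with $\theta$ if $(V_0,V_1,\dots,V_h)$ is feasible. If $V_*$ has the least determinant in a feasible tuple containing $V_1,\dots,V_h$, then $f_\theta\le\max_j\mathrm N_{m_j,V_j}$ and $V_j^{-1}\succeq cV_*^{-1}$ give
$$\ln f_\theta(x)\le-\tfrac12\ln\det2\pi V_*-\tfrac c2\min_j\,(x-m_j)^{\mathrm T}V_*^{-1}(x-m_j). \tag{1.3}$$

For a probability $Q$ on $\mathbb R^d$ let $\ell(Q,\theta)=\int\ln f_\theta\,dQ$. For a finite measure $K$ of mass $|K|\ge b>0$ let
$$\Lambda_h(K;b)=\sup\{\ell(Q,\theta)\mid\theta\in\Theta_h,\ Q\text{ a probability},\ bQ\le K\}.$$
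A finite set stands for its uniform distribution in $\ell$ and for its counting measure in $\Lambda_h$. Thus, for a data set $D$, $\Lambda_h(D;r)$ is the largest mean log-likelihood of an $r$-element subset under $h$ components.

All data sets are in general position and $gd+1\le r<n$. An MTLE is a pair $(R,\theta)$, with $R\subseteq D$, $|R|=r$, and $\theta\in\Theta_g$, such that $\ell(R,\theta)=\Lambda_g(D;r)$. It exists by GR, Proposition 2.13, and is affine equivariant.

## 2 A Likelihood Criterion for Breakdown

*2.1 Breakdown points.* We say that $D$ *breaks down under $k$ replacements* if the means of the MTLE's of all data sets that differ from $D$ in at most $k$ points form an unbounded set. The least such $k/n$ is denoted by $\beta(D)$. Our positive and our negative results both apply to every maximizer, so ties play no role.

Let $w_j(x)$ be the posterior probabilities at an MTLE. Differentiation w.r.t. $m_j$ gives $\sum_{x\in R}w_j(x)(x-m_j)=0$. Hence the mean $\overline x_R$ of $R$ is a convex combination of the $m_j$, and
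$$\max_j\|m_j\|\ge\|\overline x_R\|. \tag{2.1}$$
A remote cluster of $n-r+1$ replacements therefore shows $\beta(D)\le(n-r+1)/n$, which is Theorem 4.4(b) of GR.

If a mean escapes, the original observations are left with $g-1$ components. This suggests defining, for a finite set $T$ and $0<t<1$,
$$B_t(T)=\sup\Big\{(1-t)\,\ell(T,\theta)-\tfrac t2\ln\det2\pi V_0\ \Big|\ \theta\in\Theta_{g-1},\ V_0\text{ compatible with }\theta\Big\}.$$
Our first lemma compares this number with an ordinary likelihood. Put
$$G_t(\theta,V_0)=\frac d2\ln\frac1{1-t}+\frac t2\ln\frac{\min_{j\ge1}\det V_j}{\det V_0}.$$
If $\theta$ is homoscedastic with covariance matrix $V$, then $cV$ is compatible and
$$G_t(\theta,cV)=\tfrac d2\gamma_c(t). \tag{2.2}$$

**2.2 Lemma.**

*(a) $B_t(T)\le\sup_{\theta\in\Theta_{g-1}}\ell(T,\theta)+\frac d2\gamma_c(t)+t\ln(g-1)$.*

*(b) $B_t(T)\ge\ell(T,\theta)+G_t(\theta,V_0)$ for all $\theta\in\Theta_{g-1}$ and all compatible $V_0$.*

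Proof. Multiplication of all matrices by $1-t$ is a bijection of the feasible tuples. Hence $B_t(T)$ is the supremum over $(\theta,V_0)$ of the mean over $T$ of $\ln F$, where
$$F=\Big(\sum_ju_j\mathrm N_{m_j,(1-t)V_j}\Big)^{1-t}\big(\det2\pi(1-t)V_0\big)^{-t/2}.$$
Direct computation shows
$$\mathrm N_{m,(1-t)V}^{\,1-t}\,\big(\det2\pi(1-t)V_0\big)^{-t/2}=(1-t)^{-d/2}\Big(\frac{\det V}{\det V_0}\Big)^{t/2}\mathrm N_{m,V}. \tag{2.3}$$

(a) We use subadditivity of $s\mapsto s^{1-t}$, Eq. (2.3), and $\det V_j\le c^{-d}\det V_0$ to obtain
$$F\le e^{d\gamma_c(t)/2}\sum_ju_j^{1-t}\mathrm N_{m_j,V_j}.$$
Since $\sum_ju_j^{1-t}\le(g-1)^t$, the last sum is at most $(g-1)^tf_{\theta'}$ for some $\theta'\in\Theta_{g-1}$.

(b) Concavity of $s\mapsto s^{1-t}$ and Eq. (2.3) give $F\ge e^{G_t(\theta,V_0)}f_\theta$. ∎

**2.3 Theorem.** *(Individual breakdown point of the means.) Let $1\le k\le n-r$, $r-k\ge gd+1$, and $t=k/r$. Let $K$ run over the $(n-k)$-element subsets of $D$ and $T$ over the $(r-k)$-element subsets of $K$.*

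*(a) If $\Lambda_g(K;r)>B_t(T)$ for all $K$ and $T$, then $\beta(D)\ge(k+1)/n$ and, under $k$ replacements, all sufficiently remote ones are discarded. The hypothesis holds if, for all $K$,*
$$\Lambda_g(K;r)-\Lambda_{g-1}(K;r-k)>\tfrac d2\gamma_c(t)+t\ln(g-1). \tag{2.4}$$

*(b) If $\Lambda_g(K;r)<B_t(T)-H(t)$ for some $K$ and $T$, then $\beta(D)\le k/n$. For $g=2$ or $c=1$, the hypothesis holds if, for some $K$,*
$$\Lambda_g(K;r)-\Lambda_{g-1}(K;r-k)<\tfrac d2\gamma_c(t)-H(t).$$

Proof. (a) Let $(R_\nu,\theta_\nu)$ be MTLE's for a sequence of modifications of $D$. After passing to a subsequence, all modifications contain the same set $K$ and all $R_\nu$ contain the same set $T\subseteq K$. By optimality, $\ell(R_\nu,\theta_\nu)\ge\Lambda_g(K;r)$. Since $g$ hyperplanes cannot cover $T$, Lemma A.1 applies. In particular, the covariance matrices stay in a compact set of positive-definite matrices.

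Assume that some mean is unbounded. By the same lemma, along a further subsequence the covariance matrices converge and $\lim f_{\theta_\nu}\le f_\theta$, where $\theta\in\Theta_{g-1}$ uses only limit matrices. Let $V_0$ be the limit matrix of least determinant. It is compatible with $\theta$, and
$$\limsup_\nu\sup_xf_{\theta_\nu}(x)\le(\det2\pi V_0)^{-1/2}.$$
Applying this bound to the $k$ points of $R_\nu\setminus T$, we find
$$\Lambda_g(K;r)\le(1-t)\ell(T,\theta)-\tfrac t2\ln\det2\pi V_0\le B_t(T),$$
a contradiction. So the means are bounded.

The densities $f_{\theta_\nu}$ are bounded above and $\ell(R_\nu,\theta_\nu)$ is bounded below. Therefore $f_{\theta_\nu}$ is bounded away from zero on $R_\nu$, and the sets $R_\nu$ are bounded, too. Sufficiency of (2.4) follows from Lemma 2.2(a).

(b) Choose $\theta\in\Theta_{g-1}$ and a compatible $V_0$ such that
$$(1-t)\ell(T,\theta)-\tfrac t2\ln\det2\pi V_0-H(t)>\Lambda_g(K;r).$$
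Replace $D\setminus K$ with a set $Y$ of $k$ points within distance $\delta$ of some point $y$, preserving general position. Under the mixture $(1-t)f_\theta+t\mathrm N_{y,V_0}$, the mean log-likelihood of $T\cup Y$ is at least the left side minus $O(\delta^2)$, uniformly in $y$. For small $\delta$, every MTLE thus retains a point of $Y$. Now let $\|y\|\to\infty$ and use (2.1).

If $g=2$ or $c=1$, all of $\Theta_{g-1}$ is homoscedastic, and the last claim follows from Lemma 2.2(b) and (2.2). ∎

The left side of (2.4) is a distance between trimmed likelihood curves like those used by García-Escudero et al. (2011) for choosing the number of groups.

We next relate the theorem to the separation property. Let $W_{\mathcal T}$ be the pooled SSP matrix of a partition $\mathcal T$, and let $\mathcal P\cap R$ be the trace in $R$ of a partition $\mathcal P$. GR derive the lower bounds in their Theorem 4.4 by showing that the separation property implies their condition (4.1). For binary weights and $q=r-k$, that condition gives (2.5) below with the larger factor $c^{-2d}$ in place of $c^{-d}$. So these bounds are special cases of Theorem 2.3(a).

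**2.4 Proposition.** *Let $k$ be as in Theorem 2.3. Suppose that $D$ has a partition $\mathcal P$ into $g$ clusters such that*
$$\det W_{\mathcal T}\ge g^2c^{-d}\det W_{\mathcal P\cap R} \tag{2.5}$$
*for all $T\subseteq R\subseteq D$ with $|T|=r-k$, $|R|=r$, and all partitions $\mathcal T$ of $T$ into at most $g-1$ clusters. Then the hypothesis of Theorem 2.3(a) holds.*

Proof. Given $K$ and $T$, fix $R$ with $T\subseteq R\subseteq K$. The matrix $W_{\mathcal P\cap R}$ is regular since $r\ge gd+1$. For $\theta\in\Theta_{g-1}$ and compatible $V_0$, apply (1.3) to the tuple $(V_0,\dots,V_{g-1})$, and partition $T$ according to the minimizing index. With Steiner's formula and the inequality $\ln\det V+\operatorname{tr}V^{-1}A\ge\ln\det A+d$, this gives
$$\begin{aligned}(1-t)\ell(T,\theta)-\tfrac t2\ln\det2\pi V_0&\le-\tfrac12\ln\det2\pi V_*-\tfrac c{2r}\operatorname{tr}V_*^{-1}W_{\mathcal T}\\&\le-\tfrac12\ln\det(2\pi ec\,W_{\mathcal T}/r).\end{aligned}$$
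By (2.5), $B_t(T)\le-\ln g-\frac12\ln\det(2\pi e\,W_{\mathcal P\cap R}/r)$. The right side is strictly exceeded on $R$ by the mixture with equal rates, the cluster means of $\mathcal P\cap R$, and the common covariance matrix $W_{\mathcal P\cap R}/r$. ∎

## 3 Samples from Overlapping Mixtures

*3.1 Asymptotic breakdown values.* A *$g$-mixture* is a distribution $P=\sum_{i\le g}p_i\mathrm N_{\mu_i,\Sigma_i}$ with all $p_i>0$, distinct components, and feasible $(\Sigma_i)$. Let $D_n$ consist of the first $n$ terms of an i.i.d. sequence from $P$. Let $0<\alpha<1$ and $n-r=\lfloor\alpha n\rfloor$.

A rate $\varepsilon$ is *harmless* if, almost surely for all large $n$, $D_n$ does not break down under $\lfloor\varepsilon n\rfloor$ replacements. It is *fatal* if, almost surely for all large $n$, it does. Let $\beta_-(P)$ be the supremum of the harmless rates (zero if there is none) and $\beta_+(P)$ the infimum of the fatal ones. Almost surely,
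$$\beta_-(P)\le\liminf_n\beta(D_n)\le\limsup_n\beta(D_n)\le\beta_+(P)\le\alpha.$$
From now on we write
$$a=1-\alpha,\qquad b=a-\varepsilon,\qquad t=\varepsilon/a.$$
We also put
$$\kappa(P)=\inf_{\theta\in\Theta_{g-1}}\mathrm{KL}(P\|f_\theta)=\Lambda_g(P;1)-\Lambda_{g-1}(P;1).$$
The infimum is attained by Lemma A.2. Finite normal mixtures are identifiable, Yakowitz and Spragins (1968), so $\kappa(P)>0$.

**3.2 Proposition.** *Let $P$ be a $g$-mixture, $0<\varepsilon\le\alpha$, and $\varepsilon<a$. Let $K$ run over the measures $K\le P$ of mass $1-\varepsilon$.*

*(a) The rate $\varepsilon$ is harmless if, for all $K$,*
$$\Lambda_g(K;a)-\Lambda_{g-1}(K;b)>\tfrac d2\gamma_c(t)+t\ln(g-1). \tag{3.1}$$

*(b) It is fatal if there are $K$, a probability $Q$ with $bQ\le K$, a parameter $\theta\in\Theta_{g-1}$, and a compatible $V_0$ such that*
$$\Lambda_g(K;a)-\ell(Q,\theta)<G_t(\theta,V_0)-H(t). \tag{3.2}$$

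Proof. Almost surely, the empirical measures converge to $P$ weakly and with their second moments. So Lemma A.2 is available.

(a) If infinitely many $D_n$ break down, there are subsets $K_n\subseteq D_n$ that violate (2.4). The measures $K_n/n$ are tight, and a subsequence converges to some $K\le P$ of mass $1-\varepsilon$. By Lemma A.2(b), $K$ violates (3.1).

(b) Keep each observation $x$ independently with probability $(dK/dP)(x)$. Then add or remove $o(n)$ observations to obtain a set $K_n\subseteq D_n$ of size $n-\lfloor\varepsilon n\rfloor$. Almost surely $K_n/n\to K$ weakly. By Lemmas A.2 and 2.2(b), the hypothesis of Theorem 2.3(b) holds for $K_n$ and a suitable $T$ as soon as $n$ is large. ∎

We can now obtain the conclusion of GR, Theorem 4.4(c), without any separation.

**3.3 Theorem.** *For every $g$-mixture $P$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, almost surely for all large $n$,*
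$$\beta(D_n)=\frac1n(n-r+1).$$

Proof. We have to show that $\varepsilon=\alpha$ is harmless for all small $\alpha$. Otherwise there are $\alpha_\nu\to0$ and measures $K_\nu\le P$ of mass $1-\alpha_\nu$ that violate (3.1). Since $K_\nu\to P$, the left side of (3.1) tends to $\kappa(P)>0$ by Lemma A.2(b). The right side tends to zero, a contradiction. ∎

**3.4 Remark.** For fixed $\alpha$, large samples do not have the separation property of GR. By their inequality (4.2) and Remark 4.6(a), the property requires a partition $\mathcal P$ into clusters of more than $n-r$ points each, with the following feature. In every subset $T$ of size $r-1$, points from different clusters have squared Mahalanobis distance at least $g^2-1$ w.r.t. $W_{\mathcal P\cap T}/|T|$.

These matrices are bounded below by a fixed positive-definite matrix. This follows from (A.1), since weak limits of the uniform distributions on such sets $T$ are at most $P/a$. On the other hand, every cluster eventually meets a fixed ball of probability greater than $1-\alpha/2$, and the sample becomes dense in this ball. The least distance between different clusters therefore tends to zero.

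*3.5 Noise variables.* Let $P_0$ be a $g$-mixture on $\mathbb R^{d_0}$, let $d'=d-d_0$, and let
$$P_d=P_0\otimes\mathrm N_{0,I_{d'}}.$$
Up to affine transformations, this includes all sequences of homoscedastic mixtures with fixed mixing rates and fixed Mahalanobis distances. The log-density of $P_d$ fluctuates on the scale $\sqrt d$, whereas we need trimmed likelihoods up to $o(1)$. The next lemma shows that trimming acts, in the limit, on the noise alone.

Write $x=(y,z)\in\mathbb R^{d_0}\times\mathbb R^{d'}$ and $S=(\|z\|^2-d')/\sqrt{2d'}$. Under $P_d$, $S$ is asymptotically standard normal with bounded fourth moments. Let $P_d^s$ be $P_d$ conditioned on $S$ lying below its $s$-quantile, and let $\sigma_d(s)=\int S\,dP_d^s$. Let $\mathrm N^a$ be $\mathrm N_{0,1}$ conditioned on lying below its $a$-quantile, and let $\sigma$ be its mean. Then $\sigma_d(a)\to\sigma$. Put
$$v=1+\sigma_d(a)\sqrt{2/d'},\qquad C_d=\int\ln f_{P_0}\,dP_0-\frac{d'}2\ln2\pi e-\sqrt{d'/2}\,\sigma_d(a)+\frac{\sigma^2}2.$$
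For a parameter $\theta$ on $\mathbb R^{d_0}$, let $\theta^{(d)}$ be the parameter of $f_\theta\otimes\mathrm N_{0,vI_{d'}}$. Finally, let $\kappa_h=\inf_{\theta\in\Theta_h}\mathrm{KL}(P_0\|f_\theta)$, so that $\kappa_g=0$ and $\kappa_{g-1}=\kappa(P_0)$.

**3.6 Lemma.** *Let $K_d\le P_d$ have mass $1-O(1/d)$ and let $b_d=a+O(1/d)$.*

*(a) There are probabilities $Q_d$ with $b_dQ_d\le K_d$ such that, for each fixed $\theta$,*
$$\ell(Q_d,\theta^{(d)})=C_d-\mathrm{KL}(P_0\|f_\theta)+o(1).$$

*(b) For each $h$, $\Lambda_h(K_d;b_d)=C_d-\kappa_h+o(1)$.*

Proof. Suppose that $Q$ and $Q'$ have uniformly bounded $P_d$-densities and total variation distance $O(1/d)$. Then Hölder's inequality gives
$$\Big|\int F\,d(Q-Q')\Big|=O(d^{-3/4})\,\|F\|_{L^4(P_d)}. \tag{3.3}$$
In particular, $\sqrt d\,(\sigma_d(b_d)-\sigma_d(a))\to0$.

(a) Restrict $K_d$ to the set where $S$ is below its $(b_d+1-|K_d|)$-quantile. The restriction has mass at least $b_d$; let $Q_d$ be its normalization. Then (3.3) applies to $Q_d$ and $P_d^a$, with $F=S$ and with $F=\ln f_\theta(y)$. Hence
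$$\ell(Q_d,\theta^{(d)})+o(1)=\ell(P_d^a,\theta^{(d)})=\int\ln f_\theta\,dP_0-\frac{d'}2\ln2\pi ev.$$
The claim follows from $\frac{d'}2\ln v=\sqrt{d'/2}\,\sigma_d(a)-\sigma^2/2+o(1)$.

(b) The lower bound follows from (a). For the upper bound, let $Q=Q_d$ and $\theta=\theta_d\in\Theta_h$ now be arbitrary with $b_dQ\le P_d$ and $\ell(Q,\theta)\ge C_d-O(1)$. We may pass to subsequences freely. Since $\mathrm{KL}(Q\|P_d)\le-\ln b_d$,
$$\ell(Q,\theta)\le\int\ln f_{P_0}(y)\,dQ-\frac{d'}2\ln2\pi e-\sqrt{d'/2}\int S\,dQ-\ln b_d-\mathrm{KL}(Q\|f_\theta). \tag{3.4}$$
We proceed in three steps.

(α) *The total variation distance between $Q$ and $P_d^{b_d}$ tends to zero.*

As $f_{P_0}$ is bounded, (3.4) implies $\int S\,dQ\le\sigma_d(b_d)+O(d^{-1/2})$. Write $b_dQ=wP_d$ with $0\le w\le1$, and let $\zeta_d$ be the $b_d$-quantile of $S$. Then
$$0\le\int|w-\mathbf 1_{S\le\zeta_d}|\,|S-\zeta_d|\,dP_d=b_d\Big(\int S\,dQ-\sigma_d(b_d)\Big)\longrightarrow0.$$
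This proves (α), because the limit law of $S$ has no atoms.

Consequently, the law of $(y,S)$ under $Q$ converges to $Q_\infty=P_0\otimes\mathrm N^a$. By the Cauchy-Schwarz inequality, $\int\ln f_{P_0}(y)\,dQ\to\int\ln f_{P_0}\,dP_0$. We have also seen that $\int S\,dQ\ge\sigma_d(b_d)$. In view of (3.4), it remains to show
$$\liminf\mathrm{KL}(Q\|f_\theta)\ge\kappa_h-\ln a-\sigma^2/2. \tag{3.5}$$
We may assume that the left side is finite.

(β) *There is a mixture $M=\sum_ju_j\mathrm N_{m_j,V_j}\otimes\mathrm N_{s_j,1}$ on $\mathbb R^{d_0+1}$, with at most $h$ terms and feasible $(V_j)$, such that $\liminf\mathrm{KL}(Q\|f_\theta)\ge\mathrm{KL}(Q_\infty\|M)$.*

Assume that the mixing rates of $\theta$ converge and that each component obeys one of the alternatives of Lemma A.3. Let $E_d$ be the intersection of the sets provided for the components of type (i). The density $dP_d/d\mathrm N_{0,I_d}$ is a fixed integrable function of $y$. Therefore $P_d(E_d)\to1$, and so $Q(E_d)\to1$. The images under $(y,S)$ of the weighted components of type (ii) add up, in the limit, to a subprobability $M'$. It has the stated form apart from its mass, since feasibility is inherited by diagonal blocks and by positive-definite limits.

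We use the Donsker-Varadhan formula, see Dupuis and Ellis (1997), Lemma 1.4.3. It says that $\mathrm{KL}(\mu\|\mu')$ is the supremum of $\int\psi\,d\mu-\ln\int e^\psi d\mu'$ over the bounded measurable, or equivalently the bounded continuous, functions $\psi$. Let $F$ be bounded and continuous, and take $\psi=F(y,S)$ on $E_d$ and $\psi=-A$ elsewhere. Then
$$\liminf\mathrm{KL}(Q\|f_\theta)\ge\int F\,dQ_\infty-\ln\Big(\int e^FdM'+e^{-A}\Big).$$
Letting $A\to\infty$ shows $M'\ne0$. The supremum over $F$ then yields (β) with $M=M'/|M'|\ge M'$.

(γ) *Proof of (3.5).*

The conditional law of $y$ given $S$ under $M$ is a mixture with parameter in $\Theta_h$. Its divergence from $P_0$ is thus at least $\kappa_h$. The chain rule and Lemma A.4 give
$$\mathrm{KL}(Q_\infty\|M)\ge\kappa_h+\mathrm{KL}\Big(\mathrm N^a\,\Big\|\sum_ju_j\mathrm N_{s_j,1}\Big)\ge\kappa_h-\ln a-\sigma^2/2.\qquad∎$$

**3.7 Theorem.** *(Breakdown value in the presence of noise variables.) For every $g$-mixture $P_0$ and every $0<\alpha<1$, the mixtures $P_d$ of Section 3.5 satisfy*
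$$\lim_{d\to\infty}d\,\beta_-(P_d)=\lim_{d\to\infty}d\,\beta_+(P_d)=\frac{2(1-\alpha)\,\kappa(P_0)}{1-\ln c}.$$

Proof. Let $\varepsilon=x/d$ with fixed $x>0$, and put $\lambda=x(1-\ln c)/(2a)$. The right side of (3.1) tends to $\lambda$. By Lemma 3.6(b), its left side tends to $\kappa(P_0)$ for every choice of measures $K_d$, hence uniformly in $K$. So $\varepsilon$ is harmless for large $d$ if $\lambda<\kappa(P_0)$.

Now let $\theta\in\Theta_{g-1}$ attain $\kappa(P_0)$, and let $V_*$ be its covariance matrix of least determinant. The block matrix $V_0=\operatorname{diag}(V_*,cvI_{d'})$ is compatible with $\theta^{(d)}$, and
$$G_t(\theta^{(d)},V_0)-H(t)=\frac d2\ln\frac1{1-t}+\frac{td'}2\ln\frac1c-H(t)\longrightarrow\lambda.$$
Take $K_d=(1-\varepsilon)P_d$, and take $Q_d$ from Lemma 3.6(a) with $b_d=b$. The left side of (3.2) then tends to $\kappa(P_0)$. So $\varepsilon$ is fatal for large $d$ if $\lambda>\kappa(P_0)$. ∎

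## 4 The Critical Separation

Theorem 3.7 indicates that a fixed rate of contamination can be resisted only if separation grows with dimension. We now determine the growth required.

*4.1 Separation and labels.* Let $P$ be a $g$-mixture on $\mathbb R^d$ and $p_*=\min_ip_i$. Fix a matrix $\Sigma$ with $\Sigma\succeq\Sigma_i$ for all $i$, and put
$$\Delta^2=\min_{i\ne i'}\,(\mu_i-\mu_{i'})^{\mathrm T}\Sigma^{-1}(\mu_i-\mu_{i'}),\qquad\omega=\max_{i,i'}\ln\frac{\det\Sigma_i}{\det\Sigma_{i'}}.$$
If $P$ is homoscedastic, we take for $\Sigma$ the common covariance matrix, and $\omega=0$. The constant $c$ of the estimator remains arbitrary in this case. By equivariance we assume $\Sigma=I_d$ in all proofs.

Let $\xi$ be the quantile function of $\chi^2_d$ and $\overline\xi(s,s')$ its average over $(s,s')$. By the Cauchy-Schwarz inequality,
$$|\overline\xi(s,s')-d|\le\sqrt{2d/(s'-s)}. \tag{4.1}$$
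For $0<\varepsilon\le\alpha<1/2$ we define
$$\tau=\overline\xi(a,a+\varepsilon)-\overline\xi(0,b),\qquad\Delta^*=\exp\tfrac12\big\{d\,\gamma_c(t)+t\tau\big\},$$
and call $\Delta^*$ the *critical separation*. Since $\overline\xi(a,a+\varepsilon)\le\overline\xi(a,1)$, (4.1) shows
$$0\le\tau\le\sqrt{2d/\alpha}+\sqrt{2d/(1-2\alpha)}. \tag{4.2}$$

Let $\widetilde P=\sum_ip_i\,\delta_i\otimes\mathrm N_{\mu_i,\Sigma_i}$ be the joint law of label and observation. Put
$$\chi(i,x)=(x-\mu_i)^{\mathrm T}\Sigma_i^{-1}(x-\mu_i),\qquad L(i,x)=\ln\mathrm N_{\mu_i,\Sigma_i}(x).$$
Under $\widetilde P$, $\chi$ has the law $\chi^2_d$. Every $K\le P$ is the $x$-marginal of $(dK/dP)\widetilde P\le\widetilde P$. Likewise, if $\widetilde K$ has marginal $K$ and $sQ\le K$, then $\widetilde Q=(dQ/dK)\widetilde K$ has marginal $Q$ and $s\widetilde Q\le\widetilde K$. We call such measures *lifts*.

The following lemma shows that a missing component costs at least $\ln\Delta$, up to a constant free of $d$.

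**4.2 Lemma.** *Let $0<s\le1$ and let $\widetilde Q$ be a probability with $s\widetilde Q\le\widetilde P$ and marginal $Q$.*

*(a) For all $\theta\in\Theta_g$, $\ \ell(Q,\theta)\le\int L\,d\widetilde Q-\ln s$.*

*(b) If $\Delta>0$ and $\eta=p_*-(1-s)>0$ then, for all $\theta\in\Theta_{g-1}$,*
$$\ell(Q,\theta)\le\int L\,d\widetilde Q-\frac12\ln\frac{c\eta\Delta^2}{8e(g-1)}.$$

Proof. Let $\psi\ge0$ be $\widetilde P$-integrable and $J_i=\int f_\theta(x)e^{-\psi(i,x)}dx$. Let $q_i$ be the $\widetilde Q$-probability of label $i$. The function $f_\theta e^{-\psi-L}/J_i$ has $\widetilde P$-integral one, hence $\widetilde Q$-integral at most $1/s$. By Jensen's inequality,
$$\ell(Q,\theta)-\int L\,d\widetilde Q\le-\ln s+\int\psi\,d\widetilde Q+\sum_iq_i\ln J_i. \tag{4.3}$$
The choice $\psi=0$ proves (a).

(b) Write $h=g-1$. Let $\Pi$ be a matrix with at most $h$ orthonormal rows that span the differences $\mu_i-\mu_{i'}$, and take $\psi(i,x)=\|\Pi(x-\mu_i)\|^2/(2h)$. From $\Sigma_i\preceq I_d$ and $s>1-p_*\ge1/2$ we infer
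$$-\ln s+\int\psi\,d\widetilde Q\le\ln2+\frac1{2s}\le\ln2e. \tag{4.4}$$
With $A_j=I+\Pi V_j\Pi^{\mathrm T}/h$ and $e_{ij}=\Pi(m_j-\mu_i)$, Gaussian integration gives
$$J_i=\sum_ju_j(\det A_j)^{-1/2}\exp\big\{-e_{ij}^{\mathrm T}A_j^{-1}e_{ij}/(2h)\big\}.$$
The tuple $(A_j)$ is feasible. Let $A_*$ be its member of least determinant and $\lambda$ the largest eigenvalue of $A_*$. Since $A_*\succeq I$, we have $\det A_j\ge\lambda$. Moreover $A_j^{-1}\succeq cA_*^{-1}\succeq(c/\lambda)I$. Hence
$$2\ln J_i\le-\ln\lambda-\frac c{h\lambda}\min_j\|e_{ij}\|^2.$$
There are $g$ labels and only $g-1$ indices $j$. So two labels $i\ne i'$ share a minimizing $j$, and $\|e_{ij}\|^2+\|e_{i'j}\|^2\ge\Delta^2/2$. The measure $\widetilde P-s\widetilde Q$ has mass $1-s$, so all $q_i\ge\eta$. Minimizing over $\lambda$, we obtain
$$-2\sum_iq_i\ln J_i\ge\ln\lambda+\frac{c\eta\Delta^2}{2h\lambda}\ge\ln\frac{ec\eta\Delta^2}{2h}.$$
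Insert this and (4.4) in (4.3). ∎

**4.3 Theorem.** *(Critical separation.) Let $d\ge1$, let $P$ be a $g$-mixture on $\mathbb R^d$, and let $0<\varepsilon\le\alpha<1/2$.*

*(a) If $\eta=p_*-\alpha-\varepsilon>0$ and*
$$\Delta\ge\frac{5g^2}{\sqrt{c\eta}}\;e^{t\omega/2}\,\Delta^*,$$
*then $\varepsilon$ is harmless.*

*(b) If $P$ is homoscedastic and $\sqrt{1+\Delta^2}\le\Delta^*/(7g)$, then $\varepsilon$ is fatal.*

*(c) If $P$ is homoscedastic, $p_*-\alpha\le\varepsilon\le p_*$, and $d\varepsilon\ge2\sqrt d+2\ln4g$, then $\varepsilon$ is fatal whatever $\Delta$ is.*

Proof. (a) We verify (3.1). Let $K\le P$ have mass $1-\varepsilon$, let $bQ\le K$, and choose lifts $b\widetilde Q\le\widetilde K\le\widetilde P$. Then $\int\chi\,d\widetilde Q\ge\overline\xi(0,b)$.

The measure $\widetilde K-b\widetilde Q\le\widetilde P$ has mass $\alpha$. For $0<s<\alpha$, it therefore gives mass at least $\alpha-(1-a-s)=s$ to the set $\{\chi\le\xi(a+s)\}$. Let $\varepsilon\widetilde Q'$ be its part of mass $\varepsilon$ with the smallest values of $\chi$. It follows that $\int\chi\,d\widetilde Q'\le\overline\xi(a,a+\varepsilon)$, and so
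$$\int L\,d\widetilde Q'\ge\int L\,d\widetilde Q-\tfrac12(\tau+\omega).$$
The probability $(1-t)\widetilde Q+t\widetilde Q'$ is at most $\widetilde K/a$. The mixture of the true components with equal rates has log-density at least $L(i,x)-\ln g$ for every $i$. Hence
$$\Lambda_g(K;a)\ge\int L\,d\widetilde Q-\tfrac t2(\tau+\omega)-\ln g.$$
Apply Lemma 4.2(b) with $s=b$, and take the supremum over $Q$ and $\theta$:
$$\Lambda_g(K;a)-\Lambda_{g-1}(K;b)\ge\frac12\ln\frac{c\eta\Delta^2}{8eg^2(g-1)}-\frac t2(\tau+\omega)\ge\frac d2\gamma_c(t)+\frac12\ln\frac{25g^2}{8e(g-1)}.$$
Since $\alpha+\varepsilon<1/2$, we have $t<1/2$. As $25>8e$, the last term exceeds $t\ln(g-1)$.

(b) Let $\widetilde K$ be $\widetilde P$ with the shell $\{\xi(b)<\chi\le\xi(a)\}$ removed. Its marginal $K$ has mass $1-\varepsilon$. The least mean of $\chi$ under a probability dominated by $\widetilde K/a$ is
$$(1-t)\overline\xi(0,b)+t\overline\xi(a,a+\varepsilon)=\overline\xi(0,b)+t\tau.$$
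By Lemma 4.2(a) and $a>1/2$,
$$\Lambda_g(K;a)\le-\tfrac d2\ln2\pi-\tfrac12\big(\overline\xi(0,b)+t\tau\big)+\ln2.$$
Let $Q$ be the marginal of $\widetilde P$ conditioned on $\{\chi\le\xi(b)\}$, so that $bQ\le K$. Number the components so that $\delta=\mu_g-\mu_1$ has length $\Delta$. Let $\theta$ have equal rates, the means $\mu_1,\dots,\mu_{g-1}$, and the common covariance matrix $V=I_d+\delta\delta^{\mathrm T}$.

We bound $f_\theta$ below by its $i$th term on label $i<g$, and by its first term on label $g$. On each label $i$, the vector $x-\mu_i$ is centered. Since $V^{-1}\preceq I_d$ and $\delta^{\mathrm T}V^{-1}\delta\le1$,
$$\ell(Q,\theta)\ge-\ln(g-1)-\tfrac d2\ln2\pi-\tfrac12\ln(1+\Delta^2)-\tfrac12\big(\overline\xi(0,b)+1\big).$$
Using $4\sqrt e<7$, we conclude
$$\Lambda_g(K;a)-\ell(Q,\theta)+H(t)\le\ln\Big(4\sqrt e\,(g-1)\sqrt{1+\Delta^2}\Big)-\frac{t\tau}2<\ln\Delta^*-\frac{t\tau}2=\frac d2\gamma_c(t).$$
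By (2.2), this is (3.2) with $V_0=cV$.

(c) Let $p_g=p_*$, $K=P-\varepsilon\mathrm N_{\mu_g,I_d}$, and $Q=\sum_{i<g}p_i\mathrm N_{\mu_i,I_d}/(1-p_*)$. Then $bQ\le K$ because $b\le1-p_*$. Lemma 4.2(a) and (4.1) give
$$\Lambda_g(K;a)\le-\tfrac d2\ln2\pi e+\sqrt d+\ln2.$$
The first $g-1$ true components with equal rates give $\ell(Q,\theta)\ge-\frac d2\ln2\pi e-\ln(g-1)$. Therefore
$$\Lambda_g(K;a)-\ell(Q,\theta)+H(t)<\sqrt d+\ln4g\le\tfrac d2\varepsilon\le\tfrac d2\gamma_c(t),$$
and (3.2) holds again. ∎

For homoscedastic $P$, the thresholds in (a) and (b) differ by the factor $35g^3/\sqrt{c\eta}$. It depends neither on the dimension nor on the configuration of the means.

**4.4 Corollary.** *Fix $g$, $c$, the mixing rates, and $0<\alpha<p_*$. Let $P_d$ be homoscedastic $g$-mixtures on $\mathbb R^d$ whose separations $\Delta_d$ tend to infinity, at any speed, as $d\to\infty$. Then $\beta_-(P_d)/\varepsilon_d\to1$ and $\beta_+(P_d)/\varepsilon_d\to1$, where*
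$$\varepsilon_d=\min\Big\{\alpha,\ p_*-\alpha,\ (1-\alpha)\,\gamma_c^{-1}\Big(\frac{2\ln\Delta_d}d\Big)\Big\}.$$

Proof. The function $\gamma_c$ is a convex, increasing bijection of $[0,1)$ onto $[0,\infty)$ with $\gamma_c(t)\ge t$. By (4.2), uniformly in $\varepsilon\le\alpha$,
$$\tfrac d2\gamma_c(t)\le\ln\Delta^*\le\big(1+O(d^{-1/2})\big)\tfrac d2\gamma_c(t).$$
Fix $0<\delta<1$. For $\varepsilon=(1-\delta)\varepsilon_d$ we have $\eta\ge\delta(p_*-\alpha)$ and, by convexity, $\Delta^*\le\Delta_d^{1-\delta+o(1)}$. So this rate is eventually harmless by Theorem 4.3(a).

It remains to show $\beta_+(P_d)\le(1+\delta)\varepsilon_d$ for large $d$. This is trivial if $(1+\delta)\varepsilon_d\ge\alpha$. Otherwise, if $\varepsilon_d=p_*-\alpha$, apply Theorem 4.3(c) with $\varepsilon=\varepsilon_d$. In the remaining case $\varepsilon_d$ equals the third term of the minimum. Then $\varepsilon=(1+\delta)\varepsilon_d$ gives $\Delta^*\ge\Delta_d^{1+\delta}$ by convexity, and Theorem 4.3(b) applies. ∎

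*4.5 Illustrations.* (a) Consider two homoscedastic components of equal weight at a fixed distance $\Delta>0$. The best single normal matches the first two moments. Hence $\kappa=\frac12\ln(1+\Delta^2/4)-I$, where $I\le\ln2$ is the mutual information of label and observation. For $\Delta=10$ this gives $\kappa\approx0.936$. With $\alpha=0.1$, the limit in Theorem 3.7 is about $1.68$ for $c=1$ and $0.51$ for $c=0.1$.

(b) Corollary 4.5 of GR provides asymptotic breakdown values arbitrarily close to $1/(2g)$. For homoscedastic populations in high dimension, this bound cannot be exceeded. Indeed, if $p_*/2\le\alpha<1/2$, then Theorem 4.3(c) makes $\varepsilon=p_*/2\le1/(2g)$ fatal for large $d$. Smaller trimming rates give $\beta_+\le\alpha<p_*/2$. By Corollary 4.4, the value $p_*/2$ is reached in the limit with $\alpha=p_*/2$ as soon as
$$\liminf_{d\to\infty}\frac{\ln\Delta_d}d\ge\frac12\,\gamma_c\Big(\frac{p_*}{2-p_*}\Big).$$

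*4.6 Summary and Discussion.* Robustness of the means does not need empty space between clusters. It needs the $g$th component to gain more likelihood on the regular data than it would on the outliers. A concentrated group forming a fraction $t$ of the retained data offers a gain of about $\frac d2\gamma_c(t)$. The first term of $\gamma_c$ comes from the shrinking of all covariance matrices. The second comes from the extra shrinking that the constraints permit the captured component. A merger of two distant homoscedastic components costs only about $\ln\Delta$, which explains the exponential growth of $\Delta^*$.

The results concern global maximizers for a given $c$ in the full model. The diagonal and spherical cases of GR are not covered, nor is simultaneous growth of $n$ and $d$. The upper bounds of Section 4 require a homoscedastic population. We have not determined the exact breakdown value for overlapping components in low dimension under heavy trimming.

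## A Appendix

The first lemma is a variant for measures of the argument behind Lemma 2.12 of GR.

**A.1 Lemma.** *Let $Q_\nu$ be probabilities and $\theta_\nu\in\Theta_h$ such that $\ell(Q_\nu,\theta_\nu)$ is bounded below. Assume that $Q_\nu\ge\mu_\nu$, where $\mu_\nu$ converges weakly to a measure $\mu$ not carried by $h$ hyperplanes. Then the covariance matrices stay in a compact set of positive-definite matrices.*

*Along a subsequence they converge, and $f_{\theta_\nu}$ converges locally uniformly to a function $\le f_\theta$, where $\theta\in\Theta_h$ uses only limit matrices. If $h\ge2$ and some mean is unbounded, this can be arranged with $\theta\in\Theta_{h-1}$.*

Proof. There is $\delta>0$ such that, for large $\nu$, all unit vectors $v$, and all real $z_1,\dots,z_h$,
$$\int\min_j\,(v^{\mathrm T}x-z_j)^2\,d\mu_\nu\ge\delta. \tag{A.1}$$
Otherwise, choose a subsequence along which the integrals tend to zero, $v$ converges, and each $z_j$ converges in $[-\infty,\infty]$. The integrands, truncated at one, converge locally uniformly. So $\mu$ would be carried by $h$ hyperplanes.

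Let $\lambda$ be the least eigenvalue of the matrix $V_*$ in (1.3), and apply (A.1) to its eigenvector. We obtain
$$\ell(Q_\nu,\theta_\nu)\le-\tfrac12\ln\det2\pi V_*-\frac{c\delta}{2\lambda}\le-\tfrac d2\ln2\pi\lambda-\frac{c\delta}{2\lambda}.$$
Thus $\lambda$ is bounded away from zero and $\det V_*$ is bounded. Together with (1.1), this is the first claim.

Now pass to a subsequence along which the mixing rates and matrices converge and each mean converges or tends to infinity. Components of the latter kind vanish locally uniformly. Let $\theta$ consist of the limits of the others, with rates increased so as to sum to one. If there are no others, the limit function is zero and any choice of means will do. ∎

**A.2 Lemma.** *Let $P$ be a finite normal mixture, and let probabilities $P_\nu$ converge to $P$ weakly and with their second moments. Let $K_\nu\le P_\nu$ converge weakly to $K$, and let $|K_\nu|\ge b_\nu\to b>0$.*

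*(a) For each $\theta$, $\ \sup_{b_\nu Q\le K_\nu}\ell(Q,\theta)\to\sup_{bQ\le K}\ell(Q,\theta)$.*

*(b) $\Lambda_h(K_\nu;b_\nu)\to\Lambda_h(K;b)$, and the supremum defining the limit is attained.*

Proof. (a) The supremum is the average over $(0,b_\nu)$ of the decreasing rearrangement of $\ln f_\theta$ under $K_\nu$. These rearrangements converge almost everywhere by weak convergence. They are uniformly integrable since $|\ln f_\theta(x)|\le\mathrm{const}\,(1+\|x\|^2)$ and $K_\nu\le P_\nu$.

(b) The lower bound follows from (a). For the upper bound, let $b_\nu Q_\nu\le K_\nu$ and $\theta_\nu\in\Theta_h$, with $\ell(Q_\nu,\theta_\nu)$ bounded below. Along a subsequence, $Q_\nu\to Q$ weakly with $bQ\le K\le P$. So Lemma A.1 applies with $\mu_\nu=Q_\nu$, and the densities $f_{\theta_\nu}$ are uniformly bounded. With the parameter $\theta$ provided there, we have for all $A>0$
$$\limsup_\nu\ell(Q_\nu,\theta_\nu)\le\limsup_\nu\int\max(\ln f_{\theta_\nu},-A)\,dQ_\nu\le\int\max(\ln f_\theta,-A)\,dQ.$$
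As $A\to\infty$, the right side decreases to $\ell(Q,\theta)\le\Lambda_h(K;b)$. The same argument, applied to a maximizing sequence for $(K,b)$, proves attainment. ∎

The next lemma is a finite-dimensional form of the Gaussian dichotomy of Feldman (1958) and Hájek (1958). The notation is that of Section 3.5.

**A.3 Lemma.** *Every sequence of normal distributions $\mathrm N_{m,V}$ on $\mathbb R^d$, $d\to\infty$, has a subsequence with one of the following properties.*

*(i) There are sets $E_d$ with $\mathrm N_{m,V}(E_d)\to0$ and $\mathrm N_{0,I_d}(E_d)\to1$.*

*(ii) The law of $(y,S)$ under $\mathrm N_{m,V}$ converges to some $\mathrm N_{m',V'}\otimes\mathrm N_{s,1}$, where $V'$ is positive definite and is the limit of the $y$-blocks of $V$.*

Proof. Let $\lambda_i$ be the eigenvalues of $V$. The Hellinger affinity is
$$\rho=\int\sqrt{\mathrm N_{m,V}\,\mathrm N_{0,I_d}}=\prod_i\cosh\big(\tfrac12\ln\lambda_i\big)^{-1/2}\exp\big\{-\tfrac14m^{\mathrm T}(I_d+V)^{-1}m\big\}.$$
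If $\rho\to0$ along a subsequence, then (i) holds with $E_d=\{\mathrm N_{m,V}\le\mathrm N_{0,I_d}\}$.

Otherwise, the $\lambda_i$ stay in a compact subset of $(0,\infty)$, and $\sum_i(\lambda_i-1)^2$ and $\|m\|$ are bounded. Along a subsequence the parameters of $y$ converge, and so does the bounded sequence $\operatorname{tr}(V-I_d)/\sqrt{2d'}$, to $s$ say.

Write $x=m+V^{1/2}U$ with $U\sim\mathrm N_{0,I_d}$. The variable $\|x\|^2-\|U\|^2$ has mean $\operatorname{tr}(V-I_d)+\|m\|^2$ and bounded variance $2\sum_i(\lambda_i-1)^2+4m^{\mathrm T}Vm$. The vector $y$ depends only on the projection of $U$ on some $d_0$-dimensional subspace. Let $U'$ be the projection on its orthogonal complement. Then
$$\|z\|^2=\|U'\|^2+\operatorname{tr}(V-I_d)+O_P(1),$$
where $\|U'\|^2\sim\chi^2_{d'}$ is independent of $y$. The central limit theorem gives (ii). ∎

The last proof uses the gradient criterion for mixture likelihoods, cf. Lindsay (1983).

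**A.4 Lemma.** *Every finite mixture $F=\sum_ju_j\mathrm N_{s_j,1}$ satisfies*
$$\mathrm{KL}(\mathrm N^a\|F)\ge\mathrm{KL}(\mathrm N^a\|\mathrm N_{\sigma,1})=-\ln a-\sigma^2/2.$$

Proof. The equality is a direct computation. Let $\Phi$ be the standard normal distribution function and $\Phi(\zeta)=a$, so that $\sigma=-(\ln\Phi)'(\zeta)$. Concavity of $\ln\Phi$ gives, for all real $\lambda$,
$$\int e^{\lambda x-\lambda^2/2}\,\mathrm N^a(dx)=\frac{\Phi(\zeta-\lambda)}{\Phi(\zeta)}\le e^{\lambda\sigma}.$$
With $\lambda=s_j-\sigma$, this reads $\int(\mathrm N_{s_j,1}/\mathrm N_{\sigma,1})\,d\mathrm N^a\le1$. By Jensen's inequality, $\int\ln(F/\mathrm N_{\sigma,1})\,d\mathrm N^a\le0$. ∎
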